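# One private degree sequence for a class of network models with arbitrary parameter configurations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degree-based network models are often fitted by solving the moment equations with a noisy degree sequence, under restrictions on the spread of the node parameters. We construct a private degree sequence that needs no such restriction. It is purely $\epsilon$-differentially private for unit changes of one edge weight, it depends on the model only through the range of the weights, and the moment equations always have a solution. For every input network, with high probability, it reproduces the profile estimating function of every node to within $O(\epsilon^{-1}\log^5 n)$. This holds simultaneously for all mean functions in two shape classes, which include the logit, probit, generalized $\beta$, Poisson, exponential, geometric and Rayleigh models. An error of order $1/\epsilon$ is unavoidable near every network, even for one node in one model. Without a shape condition, no single release achieves error $o(\sqrt n)$ for all models. We also give a $\beta$-model in which Laplace-noised degrees allow no consistent estimator of any node parameter, while the new estimator has the same normal limit as the maximum likelihood estimator.

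**AMS 2000 subject classifications:** Primary 62F12; secondary 62E20, 60J10.

**Keywords and phrases:** Degree sequence, Differential privacy, Moment estimator, Network data, Total positivity.

## 1. INTRODUCTION

Records of communication, trade and personal contact are networks whose edges are confidential. Their owner may be willing to publish one protected summary, to which analysts then fit models of their own choosing. The degree sequence is a natural summary, since it determines the moment estimator whenever the mean of an edge depends on the sum of two node parameters [Chatterjee, Diaconis and Sly (2011); Yan, Qin and Wang (2016)]. The usual protection is independent Laplace noise [Dwork et al. (2006)].

Karwa and Slavković (2016) proved consistency and asymptotic normality in the $\beta$-model after denoising such a release. Yan (2021) and Fan, Zhang and Yan (2020) used the noisy degrees directly for directed and finitely weighted networks. Luo and Qin (2022) treated a general class of edge distributions, and Luo et al. (2021) allowed sub-Gamma noise. The conditions in this work involve the extreme entries of the Jacobian, so a single atypical node can void the guarantee for all the others. Luo and Qin (2022, Section 6) left open how the estimator depends on the configuration of the parameters.

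Recent optimality results do not settle this question. Mandal and Nandy (2026) obtained minimax rates for the average squared error in $\beta$-models with bounded parameters. Asi and Duchi (2020) developed instance-specific benchmarks for private estimation, and Asi, Duchi and Talwar (2025) studied the release of one coordinate of a given estimator.

The best one could hope for is that each node is estimated as if only its own degree had been perturbed, by about $1/\epsilon$. The Laplace release does not achieve this, because the noise of all $n$ nodes can add up along a weakly determined direction. We show that another release does achieve it, up to logarithmic factors, for all nodes and a whole class of models at once. Throughout, privacy protects a change of at most one unit in one edge weight.

First, for mean functions satisfying one of two shape conditions, the private estimate of node $i$ equals the non-private estimate after a change of $\mathrm{polylog}(n)/\epsilon$ in $d_i$ alone. This holds with high probability for every network whose non-private estimate exists, and a version in terms of estimating functions holds for every network (Theorem 1). For smooth mean functions, non-private limit theory then carries over under a condition on node $i$ only (Theorem 2).

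Second, the bound is optimal up to logarithmic factors, and some shape condition is necessary (Theorem 3).

Finally, no better analysis of the Laplace release can give these results. In a core–periphery $\beta$-model that release makes every node parameter inestimable, while ours loses nothing asymptotically (Corollary 1).

The ingredients of the release are known. Hay et al. (2009) and Karwa and Slavković (2016) perturb the sorted degrees. Noisy dyadic sums are due to Dwork et al. (2010), Chan, Shi and Song (2011) and Hay et al. (2010). What is new is a deterministic stability theorem: partial sums of the sorted degrees control the nonlinear moment equations (Proposition 1). It rests on a bound for the total variation of the columns of the inverse Jacobian, whose proof uses ideas from total positivity [Karlin (1968)].

Section 2 defines the release and the estimator. Section 3 states the results, Section 4 applies them, and Section 5 discusses their limits. Proofs are in the Appendix.

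## 2. ESTIMATION FROM A DIFFERENTIALLY PRIVATE DEGREE SEQUENCE

Consider an undirected network $A=(a_{jk})$ without loops on $n\ge3$ nodes. The admissible weights are either the integers or the real numbers in $[0,W]$, where $W\in\{1,2,\dots,\infty\}$ is public. The degrees are $d_j=\sum_{k\ne j}a_{jk}$. Let $\mathcal D$ be the set of degree sequences of networks with real weights in $(0,W)$. It is open, convex and invariant under permutations, and every observed $d$ lies in its closure $\overline{\mathcal D}$.

A model specifies $E(a_{jk})=\mu(\alpha_j+\alpha_k)$. We call $\mu$ a *link* if it is a $C^1$ bijection from $I$ onto $(0,W)$ with $\mu'>0$. Here either $I=\mathbb R$, or $I=(-\infty,0)$ and $\int_{-1}^0\mu=\infty$. Decreasing mean functions are covered by changing the sign of $\alpha$. Put

$$\Theta=\{x\in\mathbb R^n:x_j+x_k\in I\text{ for }j\ne k\},\qquad F_j(x)=\sum_{k\ne j}\mu(x_j+x_k).$$

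The moment equations $F(x)=d$ have a solution exactly when $d\in\mathcal D$, and it is unique (Lemma 1). We denote it by $\hat\alpha(d)$.

### 2.1 Differential privacy

**Definition 2.1.** Two networks are neighbors if they differ in one weight, by at most one. A mechanism $\mathcal M$ is $\epsilon$-edge differentially private if $P(\mathcal M(A)\in E)\le e^\epsilon P(\mathcal M(A')\in E)$ for all neighbors $A,A'$ and all events $E$.

For binary networks this is the usual definition. For weighted networks it gives the degree sequence $\ell_1$-sensitivity 2, the value used by Luo and Qin (2022). We assume $0<\epsilon\le1$.

Let $d_{(1)}\ge\dots\ge d_{(n)}$ be the sorted degrees, $S_k(d)=d_{(1)}+\dots+d_{(k)}$, and $J=1+\lceil\log_2n\rceil$. The release has four steps.

1. For each dyadic interval of ranks, add Laplace noise of scale $4J/\epsilon$ to the sum of the $d_{(k)}$ over that interval. For each $k$, add at most $J$ of these noisy sums to obtain an estimate $\hat S_k$ of $S_k(d)$.
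2. Add Laplace noise of scale $4/\epsilon$ to each $d_j$, obtaining $\hat d_j$. All noise variables are independent.
3. Find a nonincreasing $v\in\overline{\mathcal D}$ minimizing $\max_k|S_k(v)-\hat S_k|$. This is a linear program in the edge weights. Move $v$ toward a constant vector of $\mathcal D$, by at most one in $\ell_1$-norm, so that $v\in\mathcal D$.
4. Give the value $v_k$ to the node with the $k$th largest $\hat d_j$. Call the resulting sequence $\tilde d$.

### 2.2 Estimation

The analyst chooses a link and computes $\tilde\alpha=\hat\alpha(\tilde d)$. This estimator always exists because $\tilde d\in\mathcal D$.

To measure accuracy at node $i$, fix $x_i=y$ and solve the remaining equations $F_j(x)=d_j$, $j\ne i$. Write $s(y,d_{-i})$ for the resulting value of $F_i(x)$. The *profile estimating function* of node $i$ is

$$U_i(y;d)=d_i-s(y,d_{-i}).$$

In natural exponential families with independent edges, it is the derivative of the profile log-likelihood of $\alpha_i$. By Lemma 1 it is nonincreasing in $y$ and 1-Lipschitz in $d$ for the $\ell_1$-norm, so it extends continuously to $d\in\overline{\mathcal D}$. For $d\in\mathcal D$,

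$$U_i(y;d)=z\quad\Longleftrightarrow\quad d-ze_i\in\mathcal D\ \text{ and }\ y=\hat\alpha_i(d-ze_i),\tag{2.1}$$

where $e_i$ is the $i$th unit vector.

## 3. ASYMPTOTIC RESULTS

### 3.1 Notation

The Jacobian of $F$ is the positive definite matrix

$$V(x)=\sum_{j<k}\mu'(x_j+x_k)(e_j+e_k)(e_j+e_k)^\top,$$

and $G(x)=V(x)^{-1}$. For a sequence $h$, put $\mathrm{TV}(h)=\sum_j|h_{j+1}-h_j|$. In the statements below, $C$ and $c$ are positive absolute constants and $C_\mu$ depends only on the link.

### 3.2 Main results

We use two alternative shape conditions.

**(C1)** $W=\infty$, $\mu'$ is nondecreasing, and $\log\mu'$ is concave or convex.

**(C2)** $W<\infty$, $I=\mathbb R$, and $\mu'=e^{\psi}\varphi$, where $\varphi$ is positive and log-concave and $\psi$ is bounded and Lipschitz.

**Proposition 1.** *Let $d,d'\in\overline{\mathcal D}$ and $r\ge1$ satisfy*

$$\max_k|S_k(d)-S_k(d')|\le r,\qquad\|d-d'\|_\infty\le r.\tag{3.1}$$

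*Then $\sup_{i,y}|U_i(y;d)-U_i(y;d')|$ is at most $Cr\log n$ under (C1), and at most $C_\mu r\log^3n$ under (C2).*

Sequences satisfying (3.1) can be at $\ell_1$-distance of order $nr$. The Lipschitz property alone would therefore lose a factor $n$.

Set $\tau_n=C\epsilon^{-1}\log^3n$ under (C1) and $\tau_n=C_\mu\epsilon^{-1}\log^5n$ under (C2).

**Theorem 1 (Simultaneous accuracy).** *The sequence $\tilde d$ is $\epsilon$-edge differentially private. For every network, with probability at least $1-1/n$,*

$$|U_i(y;\tilde d)-U_i(y;d)|\le\tau_n\tag{3.2}$$

*simultaneously for all links satisfying (C1) or (C2), all nodes $i$ and all $y\in\mathbb R$. On this event $|U_i(\tilde\alpha_i;d)|\le\tau_n$. If also $d\in\mathcal D$, then for each such link and each $i$,*

$$\tilde\alpha_i=\hat\alpha_i(d+z_ie_i)\quad\text{for some }|z_i|\le\tau_n.\tag{3.3}$$

**Remark 1.** The probability refers only to the added noise. The model need not be correct, the edges need not be independent, and the parameters need not be bounded. Inequality (3.2) also covers networks with isolated nodes, for which $\hat\alpha(d)$ does not exist.

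To convert (3.3) into an error bound for the parameter, we use a smoothness condition.

**(C3)** $\mu$ is $C^2$ and $|\mu''|\le K\mu'+K'(\mu')^{3/2}$ for constants $K,K'\ge0$.

**Theorem 2 (Consistency and asymptotic normality).** *Fix a link satisfying (C3) and one of (C1), (C2). For $d\in\mathcal D$ write $\hat\alpha=\hat\alpha(d)$ and $g_i=G_{ii}(\hat\alpha)$. On the event of Theorem 1, every node with $\tau_n(Kg_i+K'\sqrt{g_i})\le1/8$ satisfies*

$$|\tilde\alpha_i-\hat\alpha_i|\le2\tau_ng_i.\tag{3.4}$$

*Hence the following hold for any sequence of random networks with $P(d\in\mathcal D)\to1$.*

*(i) If $\tau_n\max_i(g_i+K'\sqrt{g_i})=o_p(1)$, then $\|\tilde\alpha-\hat\alpha\|_\infty=o_p(1)$. In particular, $\tilde\alpha$ is uniformly consistent if $\hat\alpha$ is.*

*(ii) Fix $k$ and suppose that $\tau_n^2g_i=o_p(1)$ for $i\le k$. If $((\hat\alpha_i-\alpha_i)/\sqrt{g_i})_{i\le k}$ converges in distribution, then $((\tilde\alpha_i-\alpha_i)/\sqrt{g_i})_{i\le k}$ has the same limit.*

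**Remark 2.** In natural exponential families with independent edges, $\sqrt{g_i}$ is the usual standard error. Privacy is thus asymptotically free for a node once $\epsilon$ exceeds that node's standard error by a polylogarithmic factor, however poorly the other nodes are determined.

**Theorem 3 (Lower bounds).**

*(i) Let $m=\lceil1/\epsilon\rceil$ and $n\ge2m+1$. Fix any network $A$, node $i$ and link. For every $\epsilon$-edge differentially private estimator $T$, there is a network within $3m$ neighbor steps of $A$ on which*

$$P\big(|U_i(T;d)|\ge1/\epsilon\big)\ge(1+e^6)^{-1}.$$

*(ii) Let $W=\infty$ and let $n$ be even and large. There is no $\epsilon$-edge differentially private release that, on every network and with probability at least $0.9$, determines numbers $T_\mu$ satisfying $|U_1(T_\mu;d)|\le c\sqrt n$ simultaneously for all smooth links $\mu$ on $\mathbb R$.*

## 4. APPLICATIONS

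We verify the conditions for the five models of Luo and Qin (2022). The last four have $W=\infty$, so they share the same $\tilde d$.

### 4.1 Generalized $\beta$-model

Let $P(a_{jk}=a)\propto e^{a(\alpha_j+\alpha_k)}$ on $\{0,\dots,W\}$, with $W$ fixed. Then $\mu'$ is the variance of an edge. It is a positive rational function of $e^\theta$ with simple zeros at $0$ and $\infty$. The logarithm of its ratio to the logistic density is therefore bounded and Lipschitz, and (C2) holds. Since $\mu''$ is the third central moment, (C3) holds with $K=W$ and $K'=0$. For binary networks, (C2) also covers the probit and complementary log-log links.

The following configuration separates the two releases.

**Corollary 1.** *Consider the binary $\beta$-model with independent edges, $n$ even and $\epsilon$ fixed. Let half of the parameters equal $a_n$ and half equal $-a_n$, where $a_n=\frac56\log n+t$ and $t\in\{0,1\}$.*

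*(i) If independent Laplace or discrete Laplace noise of fixed scale is added to the degrees, the total variation distance between the laws of the release under $t=0$ and $t=1$ tends to zero. Thus no $\alpha_i$ can be estimated consistently from that release.*

*(ii) Under either value of $t$, $\|\tilde\alpha-\alpha\|_\infty=O_p(n^{-1/6})$. For each $i$, both $(\hat\alpha_i-\alpha_i)/\sqrt{G_{ii}(\alpha)}$ and $(\tilde\alpha_i-\alpha_i)/\sqrt{G_{ii}(\alpha)}$ converge to $N(0,1)$.*

### 4.2 Weighted networks with continuous weights

For exponential weights [Hillar and Wibisono (2013)], a change of sign gives $\mu(\theta)=-1/\theta$ on $(-\infty,0)$. The derivative $\theta^{-2}$ is increasing and log-convex, so (C1) holds. Condition (C3) holds with $K=0$ and $K'=2$. No upper or lower bound on the rates is needed.

### 4.3 Poisson models

Here $\mu(\theta)=e^\theta$, so (C1) holds, and (C3) holds with $K=1$ and $K'=0$. Suppose, for comparison with earlier conditions, that all fitted sums are at least $-Q_n$. Then $V(\hat\alpha)\succeq e^{-Q_n}(n-2)I$. The requirement that privacy adds in Theorem 2(ii) is met when $e^{Q_n}=o(n\epsilon^2/\log^6n)$.

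### 4.4 Weighted graphs with infinite discrete weights

For geometric weights, a change of sign gives $\mu(\theta)=e^\theta/(1-e^\theta)$ on $(-\infty,0)$. The derivative $\sum_{k\ge1}ke^{k\theta}$ is increasing and log-convex, so (C1) holds. Also $\mu''=\mu'\sqrt{1+4\mu'}$, which gives (C3) with $K=1$ and $K'=2$.

### 4.5 Rayleigh distribution

Here $\mu(\theta)=\sqrt{\pi/2}\,e^{\theta/2}$. Condition (C1) holds, and (C3) holds with $K=1/2$ and $K'=0$.

## 5. DISCUSSION

Under (C1) or (C2), privacy affects a node's estimate no more than a polylogarithmic multiple of $1/\epsilon$ added to its own degree. For the well-determined nodes of Theorem 2, the configuration enters the error bound only through $g_i$.

There are three limitations. Our optimality statement concerns reproducing the moment estimator, and it does not say that this estimator is the best use of the whole network. The logarithmic factors are probably not sharp, and in homogeneous configurations the Laplace release has smaller ones. Finally, Definition 2.1 protects a whole edge at level $W\epsilon$ when $W<\infty$, but it does not protect an arbitrary change in an unbounded weight.

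We do not know whether unimodality of $\mu'$ alone suffices for Theorem 1. By Theorem 3(ii), monotonicity of $\mu$ does not.

## 6. APPENDIX

In arguments under (C2), the constants $C,c$ may depend on $\mu$.

### 6.1 Preliminaries

#### 6.1.1 The moment equations

Let $\mathcal D_{-i}$ be the projection of $\mathcal D$ that deletes coordinate $i$.

**Lemma 1.** *The map $F:\Theta\to\mathcal D$ is a bijection, and $x$ and $F(x)$ have their coordinates in the same order. The function $s$ is well defined and $C^1$ on $\mathbb R\times\mathcal D_{-i}$, and is symmetric in its vector argument. At the corresponding point $x$, put $h=Ge_i/G_{ii}$. Then*

$$\frac{\partial s}{\partial y}=\frac1{G_{ii}},\qquad\frac{\partial s}{\partial d_j}=-h_j,\qquad\|h\|_\infty=h_i=1.$$

*Proof.* Represent $d\in\mathcal D$ by weights $w_{jk}\in(0,W)$, and let $\Phi'=\mu$. The function

$$\sum_{j<k}\{\Phi(x_j+x_k)-w_{jk}(x_j+x_k)\}$$

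has gradient $F(x)-d$. Each summand is strictly convex in the pair sum and tends to $+\infty$ at both ends of $I$. Since $n\ge3$, the pair sums determine $x$. There is therefore a unique minimizer on $\Theta$, and also on $\Theta\cap\{x_i=y\}$.

The implicit function theorem and block inversion give the derivatives. For $j\ne i$ we have

$$\sum_{k\ne j}\mu'(x_j+x_k)(h_j+h_k)=0.\tag{6.1}$$

Thus $-h_j$ is an average of the other coordinates that gives positive weight to $h_i=1$. This rules out $\|h\|_\infty>1$. The ordering follows from

$$F_j(x)-F_k(x)=\sum_{l\ne j,k}\{\mu(x_j+x_l)-\mu(x_k+x_l)\}.\qquad\square$$

#### 6.1.2 Approximately totally positive kernels

Let $0<\kappa\le1$. A nonnegative matrix with ordered rows and columns is *$\kappa$-positive* if

$$Q(x,y)Q(x',y')\ge\kappa\,Q(x,y')Q(x',y)\qquad(x\le x',\ y\le y').$$

For $\kappa=1$ this is total positivity of order two.

**Lemma 2.** *A product of $\kappa$-positive matrices is $\kappa$-positive, with the same $\kappa$.*

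*Proof.* For two factors, expand both sides of the required inequality and group the intermediate indices into unordered pairs. Equal indices give the same term on both sides, before multiplication by $\kappa$. Distinct indices give $ab+a'b'$ on the left and $ab'+a'b$ on the right, where $a\ge\kappa a'$ and $b\ge\kappa b'$. Now

$$ab+a'b'-\kappa(ab'+a'b)=(a-\kappa a')(b-\kappa b')+(1-\kappa^2)a'b'\ge0.\qquad\square$$

**Lemma 3.** *Let $p_1,\dots,p_r$ be rows, in increasing order, of a $\kappa$-positive stochastic matrix. Suppose that $p_k(y_0)\ge\zeta$ for one column $y_0$ and all $k$. Suppose also that, for some set $E$, the numbers $p_k(E)$ are alternately at least $1-\gamma$ and at most $\gamma$, where $\gamma=\kappa/48$. Then $r\le4+2\log_2(1/\zeta)$.*

*Proof.* Let $Y_k\sim p_k$ be independent. If $p_k(E)\ge1-\gamma$, then $\kappa$-positivity gives

$$P(Y_k\ge Y_{k+1},\,Y_k\in E,\,Y_{k+1}\notin E)\le\kappa^{-1}p_k(E^c)p_{k+1}(E)\le\gamma.$$

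Hence $P(Y_k\ge Y_{k+1})\le3\gamma$. The other case follows by exchanging $E$ and $E^c$.

Let $q_k$ be a median of $p_k$. Then $P(Y_{k+1}\le q_k)\le6\gamma$, so the medians increase strictly. If $y_0\le q_{k-1}$, then $p_k([y_0,q_k])\ge1/2-6\gamma\ge1/4$. Summing

$$p_k(y_0)p_{k+1}(y)\ge\kappa\,p_k(y)p_{k+1}(y_0)$$

over $y\in[y_0,q_k]$ gives $p_{k+1}(y_0)\le p_k(y_0)/2$. At most $2+\log_2(1/\zeta)$ medians can therefore be at or above $y_0$. Reversing both orders gives the same bound below $y_0$. $\square$

### 6.2 Variation of the inverse Jacobian

**Lemma 4.** *Let $x\in\Theta$ with $x_1\ge\dots\ge x_n$. For any $i$, let $h=G(x)e_i/G_{ii}(x)$.*

*(a) Under (C1), $\mathrm{TV}(h)\le C\log n$.*

*(b) Under (C2), suppose that $F(x)$ is the degree sequence of weights $w_{jk}\in[\lambda,W-\lambda]$, where $\lambda=1/(2n^3)$. Then $\mathrm{TV}(h)\le C_\mu\log^3n$.*

*Proof.* For $j\ge2$ we have $2x_j\in I$. Define

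$$p_j(k)=\frac{\mu'(x_j+x_k)}{\sum_{l=1}^n\mu'(x_j+x_l)},\qquad u_j=-\sum_{k=1}^np_j(k)h_k.$$

By (6.1), $u_j=(1-2p_j(j))h_j$ for $j\ne i$. Consequently

$$\mathrm{TV}(h)\le\mathrm{TV}(u_2,\dots,u_n)+4\sum_{j\ge2}p_j(j)+C.\tag{6.2}$$

**Part (a).** Each $p_j(k)$ is nonincreasing in $k$, so $p_j(j)\le1/j$. The ratio $p_{j+1}(k)/p_j(k)$ is monotone in $k$, in a direction that does not depend on $j$. Put

$$P_j(k)=\sum_{l\le k}p_j(l),\qquad\Delta_j(k)=|P_{j+1}(k)-P_j(k)|.$$

The monotone ratio has three consequences.

- $P_j(k)$ is monotone in $j$, so $\sum_j\Delta_j(k)\le1$.
- $\|p_{j+1}-p_j\|_1=2\max_k\Delta_j(k)$.
- $\Delta_j(k)/P_j(k)$ is nonincreasing in $k$, because $P_{j+1}(k)/P_j(k)$ is monotone and equals one at $k=n$.

If $2^m\le k<2^{m+1}$, then $P_j(k)\le2P_j(2^m)$, and hence $\Delta_j(k)\le2\Delta_j(2^m)$. Therefore

$$\mathrm{TV}(u)\le\sum_j\|p_{j+1}-p_j\|_1\le4\sum_{m:2^m\le n}\sum_j\Delta_j(2^m)\le4(1+\log_2n).$$

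With (6.2), this proves (a).

**Part (b).** We may assume that $n$ is large, since $\mathrm{TV}(h)\le2n$. We represent $h$ as a nearly harmonic function of a random walk on the line. The maximum principle controls its upper and lower envelopes, and Lemma 3 prevents the envelopes from staying apart over a long stretch.

*Step 1: scales.* Translate the argument of $\mu$, and all the $x_j$ by half as much, so that $\mu(-B)=\lambda$ and $\mu(B)=W-\lambda$. An integrable log-concave function has exponential tails, so $c\le B\le C\log n$. For large $n$, a fixed mode $\theta_0$ of $\varphi$ lies in $[-B,B]$.

The ratio of the right tail integral of $\varphi$ to its value is nonincreasing, and the analogous statement holds on the left. Thus $\varphi(\pm B)\ge c\lambda$, and

$$\mu'\ge c\lambda\quad\text{on }[-B,B].\tag{6.3}$$

Monotonicity in the tails gives $\varphi(\pm2B)\le C\lambda$. By log-concavity, $\varphi(\theta)\le C(C\lambda)^k$ whenever $|\theta|\ge(3k+1)B$ and $k\ge1$. For any fixed exponent $A_0$, we can therefore choose $B_1$ with $2B<B_1\le CB$ such that

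$$\mu'(\theta)\le n^{-A_0}\quad\text{for }|\theta|>B_1.\tag{6.4}$$

*Step 2: a connected bipartite graph.* Place one set $X$ of $n$ vertices at the points $x_j$, and another set $Y$ at the points $-x_j$. Order each set by position, breaking ties arbitrarily. Define $H=h_j$ at the $j$th vertex of $X$ and $H=-h_j$ at its mirror image in $Y$. Call a pair $(x,y)\in X\times Y$ *short* if $|x-y|\le B$. Let $R=\max_j|x_j|$.

We claim that the segments spanned by short pairs cover $[-R,R]$. Take $0<z<R$ and put $b_j=\operatorname{sgn}(x_j)1\{|x_j|>z\}$. Since $w$ has degree sequence $F(x)$,

$$\sum_{j<k}\{\mu(x_j+x_k)-w_{jk}\}(b_j+b_k)=0.$$

Some $b_j+b_k$ is nonzero, and every nonzero one has the sign of $x_j+x_k$. The corresponding term is strictly positive if $|x_j+x_k|>B$. So some pair has $|x_j+x_k|\le B$ and $b_j+b_k\ne0$. The segment between $x_j$ and $-x_k$ then contains $z$ or $-z$, and its mirror image contains the other. Taking closures proves the claim.

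In particular, every point of $[-R,R]$ is within $B$ of both $X$ and $Y$. If the segments of two short pairs $(x,y)$ and $(x',y')$ meet, then

$$|x-y'|+|x'-y|\le|x-y|+|x'-y'|\le2B,$$

so one of the cross pairs is short. Hence the graph of short pairs is connected.

Let $P$ be the random walk on $X\sqcup Y$ with conductances $\mu'(x-y)1\{|x-y|\le B_1\}$. By (6.3), its stationary probabilities $\pi$, and its transition probabilities along short pairs, are at least $n^{-C}$. All its expected hitting times are at most $n^C$. This follows from the identity that commute time equals twice the total conductance times the effective resistance [Levin and Peres (2017, Chapter 10)]. These exponents do not depend on $A_0$.

Reversibility and the Cauchy–Schwarz inequality give

$$P^t(z,z)\ge\pi(z)\ge n^{-C}\quad\text{for even }t.\tag{6.5}$$

The truncation of $\varphi$ to $[-B_1,B_1]$ is log-concave. Both transition blocks of $P$ are therefore $\kappa$-positive, with $\kappa=e^{-4\|\psi\|_\infty}$. By Lemma 2, so is every even power of $P$ restricted to $X$.

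*Step 3: envelopes.* Consider the bands $[lB_1,(l+1)B_1)$ that meet $[-R,R]$. Each contains a vertex, so there are at most $2n$ of them. Call a band *exceptional* if it meets $[-B_1,B_1]\cup\{\pm x_i,\pm R\}$. There are $O(1)$ exceptional bands.

Outside these bands, (6.1), (6.3) and (6.4) give $|PH-H|\le n^{C-A_0}$. Here the pair joining a vertex to its own mirror image, which is absent from (6.1), is also absent from $P$. Let $\bar H$ equal $H$ on the exceptional bands and be $P$-harmonic elsewhere. For $A_0$ large enough, the bound on hitting times gives

$$\|\bar H-H\|_\infty\le1/n.$$

Let $M_l$ and $m_l$ be the maximum and minimum of $\bar H$ on band $l$. They lie in $[-1,1]$. The walk cannot skip a band. If $l_1<l<l_2$ and no exceptional band lies strictly between $l_1$ and $l_2$, the maximum principle therefore gives

$$M_l\le\max(M_{l_1},M_{l_2}),\qquad m_l\ge\min(m_{l_1},m_{l_2}).$$

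Each sequence thus consists of $O(1)$ monotone pieces, and

$$\sum_l\big(|M_{l+1}-M_l|+|m_{l+1}-m_l|\big)\le C.\tag{6.6}$$

*Step 4: the gap between the envelopes.* Put $\eta=\kappa/288$, $D=\lceil C_1\log n\rceil$ and $N=\lceil C_2D\log n\rceil$, with $C_1,C_2$ sufficiently large. Consider a window of $2N+1$ consecutive nonexceptional bands. Let $\omega$ be the oscillation of $\bar H$ on the window, and let $\delta$ be the part of the sum (6.6) within it. We claim that

$$\omega\le\delta/\eta.\tag{6.7}$$

Suppose not, and rescale $\bar H$ to have minimum 0 and maximum 1 on the window. Every band of the window then has a *high* vertex, with value at least $1-\eta$, and a *low* vertex, with value at most $\eta$. A vertex of $Y$ has a neighbor in $X$ with at least its value, and one with at most its value. So any three consecutive bands of the window contain both a high and a low vertex of $X$.

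Let $\rho=DB_1$. For a vertex $z$ of the window, let $T(z)$ be the least $t$ such that the walk from $z$ reaches distance at least $\rho$ within $t$ steps with probability at least $\eta$. Then $D\le T(z)\le n^C$.

Start in the central band. As long as some vertex within $10\rho$ has less than half the current value of $T$, move to it. This stops after $O(\log n)$ moves, at a vertex $z$ with $T=T(z)$ and

$$T(z')\ge T/2\quad\text{whenever }|z'-z|\le10\rho.$$

The choice of $C_2$ keeps all these neighborhoods inside the window.

Let $t$ be the even member of $\{T+2,T+3\}$, and let $Q$ be $P^t$ restricted to $X$. Split the $t$ steps into four periods, each shorter than $T/2$. By the Markov property, a walk starting within $2\rho$ of $z$ stays within $6\rho$ of $z$ with probability at least $1-4\eta$.

Let $E=\{x\in X:\bar H(x)>1/2\}$. Apply Markov's inequality to the nonnegative martingales $\bar H$ and $1-\bar H$, stopped on leaving the $6\rho$-neighborhood. For $x\in X$ within $2\rho$ of $z$, we obtain

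$$Q(x,E)\ge1-6\eta\ \text{ if $x$ is high},\qquad Q(x,E)\le6\eta\ \text{ if $x$ is low}.\tag{6.8}$$

By the definition of $T$, there are $t'\le T$ and $z'$ with $\rho\le|z'-z|\le\rho+B_1$ and $P^{t'}(z,z')\ge\eta/(2nT)$. Attach a short pair at either end if necessary, and use (6.5) to fill the remaining even number of steps. This yields $a,a'\in X$, within $B$ of $z$ and $z'$ respectively, with $Q(a,a')\ge n^{-C}$. For every $x\in X$ between them, $\kappa$-positivity and (6.5) give

$$Q(x,a')\ge Q(a,x)Q(x,a')\ge\kappa\,Q(a,a')Q(x,x)\ge n^{-C}.\tag{6.9}$$

The exponent does not depend on $C_1$.

Between $a$ and $a'$ we can choose at least $D/3-3$ vertices of $X$ that are alternately high and low. By (6.8), (6.9) and Lemma 3, there can be at most $C\log n$ of them. For large $C_1$ this is a contradiction, which proves (6.7).

Sum (6.7) over all windows and use (6.6). Only $O(N)$ bands are within $N$ of an exceptional band, and for these we use $M_l-m_l\le2$. Thus $\sum_l(M_l-m_l)\le CN$. Let $\omega_l$ be the oscillation of $H$ on bands $l-2,\dots,l+2$. Using (6.6) again, together with $\|\bar H-H\|_\infty\le1/n$, we get

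$$\sum_l\omega_l\le C\log^2n.\tag{6.10}$$

*Step 5: variation within a band.* Regard $p_j$ as a distribution on $Y$, so that $u_j=\sum_yp_j(y)H(y)$. For large $A_0$, its mass at distance greater than $B_1$ from $x_j$ is at most $1/n$. Consecutive points of $X$ are at most $2B$ apart. If $x_j$ lies in band $l$, it follows that

$$|u_{j+1}-u_j|\le\omega_l\|p_{j+1}-p_j\|_1+4/n.\tag{6.11}$$

Fix $y_0\in Y$ and consider the $j$ with $|x_j-y_0|\le B$. By log-concavity, the ratios $\varphi(x_j-y)/\varphi(x_j-y_0)$ increase with $x_j$ when $y>y_0$ and decrease when $y<y_0$. Let $Z_j^+$ and $Z_j^-$ be one plus their sums over these two sets. Both sequences are monotone and lie in $[1,n^C]$.

For nonzero nonnegative vectors $f,f'$,

$$\Big\|\frac f{\|f\|_1}-\frac{f'}{\|f'\|_1}\Big\|_1\le\frac{2\|f-f'\|_1}{\max(\|f\|_1,\|f'\|_1)}.$$

Apply this to the ratios multiplied by $e^{\psi(x_j-y)}$. Since $\psi$ is bounded and Lipschitz, consecutive indices in this range satisfy

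$$\|p_{j+1}-p_j\|_1\le C\Big(|x_{j+1}-x_j|+\Big|\log\frac{Z^+_{j+1}}{Z^+_j}\Big|+\Big|\log\frac{Z^-_{j+1}}{Z^-_j}\Big|\Big).$$

These terms telescope to at most $C\log n$.

By Step 2, the vertices of $X$ in a band are covered by $O(1)$ intervals $[y_0-B,y_0+B]$. So $\sum_j\|p_{j+1}-p_j\|_1\le C\log n$ over each band. With (6.10) and (6.11), this gives $\mathrm{TV}(u)\le C\log^3n$.

Finally, $\varphi(x_j+x_k)\ge\varphi(2x_j)$ whenever $x_k$ lies between $\theta_0/2$ and $x_j$. If $x_j$ is the $r$th point on its side of $\theta_0/2$, counted outward, then $p_j(j)\le C/r$. Hence $\sum_jp_j(j)\le C\log n$, and (6.2) completes the proof. $\square$

### 6.3 Proofs of the main results

**Proof of Proposition 1.** Fix $i$ and $y$. By continuity we may assume $d,d'\in\mathcal D$.

Under (C2), we first replace every weight $w$ in representations of $d$ and $d'$ by $(1-n^{-2})w+n^{-2}W/2$. Each sequence moves by at most $W$ in $\ell_1$-norm. This changes $U_i$ by at most $W$, and (3.1) remains true with $r$ multiplied by a constant.

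Let $v^0$ and $v^1$ be the nonincreasing rearrangements of $d_{-i}$ and $d'_{-i}$. With $S_0=0$, we have

$$\sum_j(d_j-z)_+=\max_k\{S_k(d)-kz\},\qquad S_k(d)=\inf_z\Big\{kz+\sum_j(d_j-z)_+\Big\}.$$

Use the first identity for the full sequences, remove the $i$th terms, and then use the second. This gives $|S_k(v^1)-S_k(v^0)|\le2r$ for all $k$. Summation by parts yields

$$|f^\top(v^1-v^0)|\le2r\{\|f\|_\infty+\mathrm{TV}(f)\}\quad\text{for every }f.\tag{6.12}$$

The vectors $v^t=(1-t)v^0+tv^1$ are sorted and belong to $\mathcal D_{-i}$. Put $s(t)=s(y,v^t)$. By symmetry and $|d_i-d'_i|\le r$, it suffices to bound $|s(1)-s(0)|$.

The parameters corresponding to $v^t$ are sorted, by Lemma 1. Under (C1), Lemma 4(a) and (6.12) give $|s'(t)|\le Cr\log n$, as required.

Under (C2) we must allow for $(s(t),v^t)$ approaching the boundary of $\mathcal D$. Write

$$\{z:(z,v)\in\mathcal D\}=(s_-(v),s_+(v)).$$

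The function $s_-$ is convex and $s_+$ is concave. Both are symmetric and 1-Lipschitz in $\ell_1$, being the limits of $s(y,\cdot)$ as $y\to\mp\infty$. At a sorted point, a symmetric convex function has a sorted subgradient, obtained if necessary by permuting within ties. Here its entries lie in $[-1,1]$, so its variation is at most 2. By (6.12), the functions

$$a(t)=s_-(v^t)+1,\qquad b(t)=s_+(v^t)-1$$

are $6r$-Lipschitz.

Suppose $a(t)<s(t)<b(t)$. By our initial replacement and convexity, some point $(z,v^t)$ has a representation with all weights at least $W/(2n^2)$ away from $0$ and $W$. The point $(s(t),v^t)$ is a convex combination of this point and an endpoint $(s_\pm(v^t),v^t)$, with weight at least $1/(nW)$ on the former. It therefore satisfies the hypothesis of Lemma 4(b), and $|s'(t)|\le Cr\log^3n$.

It follows that $\min\{\max(s(t),a(t)),b(t)\}$ is Lipschitz with constant $Cr\log^3n$. This function differs from $s(t)$ by at most one, which completes the proof. $\square$

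**Proof of Theorem 1.** Sorting does not increase $\ell_1$-distance, and each rank belongs to $J$ dyadic intervals. The statistics in steps 1 and 2 thus have sensitivities at most $2J$ and $2$. Each step is $\epsilon/2$-private by the Laplace mechanism, and the remaining steps are post-processing.

If $Z$ is a sum of at most $J$ independent Laplace variables of scale $b$, then $Ee^{\pm Z/(2b)}\le(4/3)^J$. A union bound shows that, with probability at least $1-1/n$,

$$\max_k|\hat S_k-S_k(d)|\le r_0,\qquad\|\hat d-d\|_\infty\le r_0,\qquad r_0=C\epsilon^{-1}\log^2n.$$

The sorted true sequence is feasible in step 3, so $|S_k(v)-S_k(d)|\le2r_0+1$. Taking differences gives $|v_k-d_{(k)}|\le4r_0+2$. The node with the $k$th largest noisy degree has true degree within $2r_0$ of $d_{(k)}$.

Hence $d$ and $\tilde d$ satisfy (3.1) with $r=6r_0+2$. This event does not depend on the link, and Proposition 1 gives (3.2). The other assertions follow from $U_i(\tilde\alpha_i;\tilde d)=0$ and (2.1). $\square$

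**Proof of Theorem 2.** The segment from $d$ to $d+z_ie_i$ lies in $\mathcal D$. Along it, put $x(z)=\hat\alpha(d+ze_i)$, $u=G(x(z))e_i$ and $g(z)=u_i$. Then $x'=u$, $\|u\|_\infty=g$ and $u^\top Vu=g$.

Write $c_{jk}=\mu'(x_j+x_k)$. Since $c_{jk}(u_j+u_k)^2\le g$, condition (C3) gives

$$|(\log c_{jk})'|\le2Kg+K'\sqrt g.$$

As $g'=-u^\top V'u$, the same bound holds for $|(\log g)'|$. While $g\le2g_i$, this bound is at most $1/(2\tau_n)$. By continuity, $g\le e^{1/2}g_i<2g_i$ on the whole segment. Integrating $x_i'=g$ proves (3.4).

Assertion (i) is immediate. In (ii), the condition for (3.4) holds with probability tending to one, and $|\tilde\alpha_i-\hat\alpha_i|/\sqrt{g_i}\le2\tau_n\sqrt{g_i}=o_p(1)$. $\square$

**Proof of Theorem 3.** (i) Choose $m$ disjoint pairs $\{j,k\}$ that avoid $i$. Each weight on a triangle $ijk$ lies between two admissible values that differ by one. Form $A^+$ by taking the upper values on $ij$ and $ik$ and the lower value on $jk$. Form $A^-$ by making the opposite choices.

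These networks are within $3m$ steps of $A$ and of each other, and $d^+-d^-=2me_i$. Thus $U_i(y;d^+)-U_i(y;d^-)=2m$ for every $y$. The events $|U_i(T;d^\pm)|<m$ are therefore disjoint. If $p$ is the larger of the two failure probabilities, privacy gives $1-p\le e^{3m\epsilon}p\le e^6p$.

(ii) We use a reconstruction argument in the style of Dinur and Nissim (2003). Choose $x^0$ with distinct pair sums. Give the pairs the weights $10n,20n,\dots$ in increasing order of these sums, and let $d^0$ be the degree sequence. Put $m=n/2$. For $z\in\{-1,1\}^m$, add $z_l$ to the weight of the $l$th edge of a fixed perfect matching. The resulting sequence $d$ satisfies $\|d-d^0\|_1=n$.

Let $\sigma\in\{-1,1\}^n$ be nonconstant with $\sigma_1=1$. For large $\Lambda$, choose a smooth link that takes the original weights at the pair sums of $x^0$ and is linear within $4n/\Lambda$ of each such sum. Let its slope there be $\Lambda$ if $\sigma_j\ne\sigma_k$, and 1 otherwise. The spacing of the weights permits this.

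Every node is joined to node 1 by a path of at most two edges of slope $\Lambda$. After deleting row and column 1, the inverse of the Jacobian therefore has entries at most $2/\Lambda$ in absolute value. The solution with $x_1=x_1^0$ consequently stays in the linear region, and

$$U_1(x_1^0;d)=h^\top(d-d^0),\qquad h=G(x^0)e_1/G_{11}(x^0).$$

The vector $h$ minimizes $h^\top Vh$ subject to $h_1=1$, while $\sigma^\top V\sigma$ does not depend on $\Lambda$. So $h\to\sigma$ as $\Lambda\to\infty$. Fix $\Lambda$ with $\|h-\sigma\|_\infty\le1/n$. By monotonicity of $U_1$, the sign of an accurate $T_\mu-x_1^0$ equals that of $\sigma^\top(d-d^0)$ whenever the latter exceeds $c\sqrt n+1$ in absolute value.

Take $\sigma$ constant on matched pairs, and use $-\sigma$ when $\sigma_1=-1$. A successful release then determines a function $f:\{-1,1\}^m\to[-1,1]$ that equals $\operatorname{sgn}(b^\top z)$ for all but a fraction $O(c+n^{-1/2})$ of the vectors $b$.

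For uniform $b$, we have $E\{b_l\operatorname{sgn}(b^\top z)\}=z_l\,E|\sum_kb_k|/m$, whose absolute value is of order $m^{-1/2}$. By Bessel's inequality, the signs of $E\{b_lf(b)\}$ recover at least 99% of the $z_l$, if $c$ is small and $n$ is large. For uniform $z$, the average probability of a correct guess is then at least $0.9\times0.99=0.891$. Changing one $z_l$ takes two neighbor steps, so privacy bounds this probability by $e^2/(1+e^2)<0.881$. This is a contradiction. $\square$

**Proof of Corollary 1.** (i) Under both values of $t$, the edges between the two halves are independent Bernoulli$(1/2)$ variables. Call a pair exceptional if it is a missing edge in the positive half or a present edge in the negative half. Each such event has probability of order $n^{-5/3}$. There are thus $O_p(n^{1/3})$ exceptional pairs, and they are disjoint with probability tending to one.

Given their numbers and their disjointness, they shift the noise in each half by one unit on a uniformly random subset $S$. Let $\chi$ be the chi-square divergence between a unit shift of one noise variable and that variable. It is a finite constant. If $S'$ is an independent copy of $S$, the chi-square divergence between the shifted and unshifted noise in that half is

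$$E(1+\chi)^{|S\cap S'|}-1\le(1+2\chi|S|/n)^{|S|}-1.$$

This tends to zero when $|S|=O(n^{1/3})$. Under either $t$, the release is therefore asymptotically indistinguishable from the release with no exceptional pairs.

(ii) Let $\sigma_j=\operatorname{sgn}(\alpha_j)$, $\xi=d-Ed$ and $\nu=\sigma^\top V(\alpha)\sigma$, so that $\nu\asymp n^{1/3}$. The matrix $V(\alpha)$ acts as a scalar on each of the span of $\sigma$, the span of $\mathbf 1$, and their orthogonal complement. The last two eigenvalues have order $n$. Hence

$$G(\alpha)=\sigma\sigma^\top/\nu+G_1,\qquad\|G_1\|_{\infty\to\infty}\le C/n.$$

Hoeffding's inequality gives $\|G_1\xi\|_\infty=O_p(\sqrt{\log n/n})$. The binomial central limit theorem gives $\sigma^\top\xi/\sqrt\nu\to N(0,1)$.

Write $F(\alpha+u)-F(\alpha)=V(\alpha)u+\mathcal R(u)$. For $\|u\|_\infty\le1$, the remainder of pair $jk$ is at most $C\mu'(\alpha_j+\alpha_k)\|u\|_\infty^2$. Only pairs within a half contribute to $\sigma^\top\mathcal R(u)$. It follows that

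$$\|G(\alpha)\mathcal R(u)\|_\infty\le C\|u\|_\infty^2.$$

With probability tending to one, $u\mapsto G(\alpha)\{\xi-\mathcal R(u)\}$ maps the cube of radius $2\|G(\alpha)\xi\|_\infty$ into itself. By Brouwer's theorem $\hat\alpha$ exists, and uniformly in $i$,

$$\hat\alpha_i-\alpha_i=\sigma_i\,\sigma^\top\xi/\nu+O_p(n^{-1/3}).$$

Since $\log\mu'$ is 1-Lipschitz, $g_i=(1+o_p(1))G_{ii}(\alpha)=(1+o_p(1))/\nu$ uniformly in $i$. Inequality (3.4) now gives

$$\|\tilde\alpha-\hat\alpha\|_\infty=O_p(n^{-1/3}\log^5n)=o_p(n^{-1/6}),$$

which proves the assertions. $\square$
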